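\documentclass{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage{hyperref}

\newtheorem{Definition}{Definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Claim}{Claim}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\nor}{\operatorname{normalize}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}

\title{Autoencoders Learn Generative Linear Models\\ at Every Noise Level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nguyen, Wong and Hegde showed that normalized gradient descent on a two-layer
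weight-sharing autoencoder locally learns Gaussian mixtures, sparse coding models
and non-negative sparse coding models. Their proof requires the encoder to identify
the support of the latent code, which confines it to small noise, sublinear sparsity
and a warm start. We analyze the same update in regimes where no method can identify
the support. With ReLU units and a fixed, sufficiently negative bias, it converges
linearly to a neighborhood of the truth in all three models, under arbitrarily strong
Gaussian noise and with finitely many samples. Each neuron need only prefer its own
column by a constant margin at the start. For sparse coding the sparsity may be linear
in the dimension. After a simple preprocessing step, polynomially many samples suffice
at every noise level, and for uniform supports the error does not grow with the sparsity.
For mixtures with arbitrary distinct unit means, a wide enough network trained on the
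expected loss recovers every mean exactly from a random start.
\end{abstract}

\section{Introduction}

\subsection{Motivation}

When does training an autoencoder reveal the features that generated the data?
A standard test case is the bilinear model
\begin{equation}\label{eq:model}
y=Ax^*+\eta,\qquad \eta\sim\cN(0,\sigma_\eta^2I),
\end{equation}
where $A\in\R^{n\times m}$ has unit columns and $x^*$ has about $k$ nonzero entries.
The main theorem of Nguyen, Wong and Hegde \cite[Theorem 4]{nwh} states that gradient
descent on the expected reconstruction loss converges linearly to a neighborhood of $A$.
It assumes $\sigma_\eta=O(1/\sqrt n)$, a coherence
$\rho=\max_{i\ne j}|\ip{A_i}{A_j}|$ that tends to zero, and initial columns within
$\delta_0=O(1/\log n)$ of the truth. It also assumes $k\le n/\log n$ for signed codes and
$k=O(\delta_0^{-2})$ for non-negative codes. With ReLU units, the bias has to shrink to zero.

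These conditions serve to establish \emph{code consistency}: the active neurons are
exactly the support of $x^*$. This approach has an inherent limit. Once
$\sigma_\eta^2\log(m/k)$ is large, a sample no longer determines its support
(Section~\ref{sec:enc}). We show that the autoencoder continues to learn $A$ past this limit.

\subsection{Our contributions}

We keep the architecture, the loss and the weight update of \cite{nwh}, and choose the
bias and step size differently. Our message is the following.
\begin{quote}
\emph{An autoencoder whose neurons fire rarely enough learns the generative model,
even when it cannot decode individual samples.}
\end{quote}
\begin{enumerate}[leftmargin=*]
\item \textbf{All three models at any noise level} (Theorem~\ref{thm:descent}).
We prove linear convergence with a constant bias and finite batches, with no upper bound
on $\sigma_\eta$. The coherence and the radius of the basin are constants. For mixtures
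and signed codes, the initial correlation with the truth can be any small constant.
We allow $k\le cm$ for signed codes and $k\le cm^{1/2-a}$, for any fixed $a>0$, for
non-negative codes. Mixtures are learned to any accuracy.
\item \textbf{Polynomial cost and a smaller error} (Theorem~\ref{thm:poly}).
If the data are first symmetrized and made isotropic by adding Gaussian noise, the number
of samples and steps is polynomial in $n$, $\sigma_\eta$ and the inverse accuracy.
For sparse coding with uniform supports, the error per column is $O(\rho^2+1/m)$ for all
$k\le m/4$. For a random overcomplete dictionary this is $O(\log n/n)$, against $O(k/n)$
in \cite{nwh}.
\item \textbf{Exact recovery from a random start} (Theorem~\ref{thm:global}).
For any mixture with distinct unit means, gradient descent on the expected loss with a
growing threshold sends every neuron to the mean that was initially nearest to it.
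\end{enumerate}

Our analysis uses the noise, so Gaussian noise must be added to data that are too clean.
The polynomials in our sample bounds have large degree. Theorem~\ref{thm:descent} needs
bounded coefficients and an all-orders version of the support condition in \cite{nwh}.
Where both results apply, its error bounds for the two sparse models are weaker:
$(k/m)\log(m/k)$ and $k/\sqrt m$ per column, against $k/n$ and $k^{3/2}/m$.
Theorem~\ref{thm:poly} needs neither of these two extra assumptions.

\subsection{Techniques}

Suppose a neuron with weight $w$ fires when $\ip wy>b$, where $b$ is far in the tail of
noise of variance $\sigma^2$. Conditioning on this event roughly reweights the signal
$u=Ax^*$ by $e^{\beta\ip wu}$, where $\beta=b/\sigma^2$. The gradient pulls $w$ toward the
reweighted mean of $u$. We can set $\beta$ freely whatever $\sigma$ is, and for a suitable
$\beta$ this mean is dominated by the column of $A$ that $w$ prefers.

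The main obstacle is that all neurons share one residual. We show that at a high threshold
their interactions are negligible, even in comparison with the very small gradient of a
rarely firing neuron. Column normalization then turns any sufficiently large step into a
convex combination of $w$ and a point near $A_i$.

\subsection{Comparison with prior work}

The analyses of autoencoders in \cite{rangamani,nwh,group} and of the related algorithms in
\cite{agmm,schnass} all pass through support recovery. The paper \cite{group} allows a constant
bias in a group-sparse model. Schnass \cite{schnass} obtains radius $O(1/\sqrt{\log m})$ for
iterative thresholding and $K$-means. At low noise her error and sample bounds are better than
ours, but they become vacuous when the noise exceeds order $1/\sqrt{\log m}$ times the
coefficient size. Chen et al.\ \cite{chen} prove feature recovery for autoencoders trained by
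bias adaptation on noiseless non-negative data, and they too exploit infrequent activation.
Christie et al.\ \cite{iar} repeatedly average the samples most correlated with a single vector.
For noiseless data and orthonormal $A$, they show that it finds the atom with the largest initial
correlation, and they collect all atoms by restarts. Theorem~\ref{thm:global} has the same shape,
for jointly trained neurons and noisy mixtures. Overparameterized gradient EM converges globally
for well-separated mixtures \cite{zhou}.

Several ingredients are classical. Moving to a reweighted mean is the mean shift
iteration~\cite{meanshift}. The link between nonlinear reconstruction and higher moments
goes back to nonlinear PCA~\cite{oja}; see \cite{mendes} for a recent one-neuron analysis.
Theorem~\ref{thm:poly} shows that the full network imitates a fourth-cumulant power
iteration~\cite{fastica}, whose behavior for incoherent components is studied in~\cite{agj}.
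Dedicated moment algorithms are known to tolerate Gaussian noise~\cite{agms,gvx} and linear
sparsity~\cite{mss}. Our contribution is to establish both properties for gradient descent
on the autoencoder loss.

\section{Preliminaries}

\paragraph{Notation}
We assume $n,m\ge2$ and $1\le k\le m$, and put $p=k/m$. The $i$th column of $W$ is $W_i$,
and $\norm\cdot$ is the Euclidean or spectral norm. The standard normal density and upper tail
are $\varphi$ and $\bar\Phi$. Except in Theorem~\ref{thm:global}, we fix
$\gamma\in(0,1)$, $\rho_0<1-\gamma$, $\theta\in(0,1]$, $\Lambda\ge1$ and $a\in(0,1/2)$.
Small constants $c,c'$ and large constants $C,C',C_1,C_2$ depend only on these.

\subsection{Two-Layer Autoencoders}

The network has weights $W\in\R^{n\times h}$ with unit columns and a common bias $-b<0$.
We take $h=m$ except in Theorem~\ref{thm:global}. The code, loss and gradient are
\[
x_i=(\ip{W_i}y-b)_+,\qquad L=\tfrac12\norm{y-Wx}^2,\qquad
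\nabla_iL=-\one_{x_i>0}\,(x_iI+yW_i^T)(y-Wx).
\]
Let $g_i=\E\nabla_iL$, and let $\hat g_i$ be the average of $\nabla_iL$ over $N$ fresh samples.
The update is
\begin{equation}\label{eq:update}
W_i^{s+1}=\nor(W_i^s-\zeta\hat g_i^s),\qquad \nor(v)=v/\norm v .
\end{equation}
We write $\sigma>0$ for the noise level of the samples given to the network. Any
$\sigma\ge\sigma_\eta$ can be arranged by adding independent Gaussian noise. The noisy sample
serves as both input and target.

\subsection{Generative Bilinear Model}

We consider three instances of \eqref{eq:model}.

\medskip\noindent\textbf{Mixture of spherical Gaussians:}
$x^*$ is the $j$th standard basis vector with probability $p_j\ge\theta/m$.
No relation between $m$ and $n$ is needed.

\medskip
In the other two models $x_j^*=\xi_j\one_{j\in S}$, where the random set $S$ and
$\xi_1,\dots,\xi_m$ are independent, and:
\begin{enumerate}
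\item[A1.] $\Prob[J\subseteq S]\le p^{|J|}$ for all $J\subseteq[m]$, and $\Prob[j\in S]\ge\theta p$ for all $j$;
\item[A2.] $|\xi_j|\le1$ and $\Prob[\xi_j\ge1-\gamma/8]\ge\theta$;
\item[A3.] $\norm A\le\Lambda$. (This implies $m\le\Lambda^2n$.)
\end{enumerate}
\noindent\textbf{Sparse coding:} in addition $\E\xi_j=0$. We set $\kappa=0$.

\medskip\noindent\textbf{Non-negative sparse coding:} in addition $\xi_j\ge0$. We set $\kappa=1$.

\medskip
A1 holds for uniform $k$-subsets and for independent Bernoulli$(p)$ supports. After rescaling,
A2 holds for any fixed bounded nonzero law that is symmetric or non-negative. The coefficients
need not be bounded away from zero. A3 is also assumed in \cite{nwh}.

\begin{Definition}[Alignment and distance]
Let $\gap_i(v)=\ip v{A_i}-\max_{j\ne i}|\ip v{A_j}|$. We call $W$ \emph{$\gamma$-aligned} if
$\gap_i(W_i)\ge\gamma$ for all $i$. For unit vectors, let $d(w,w')=\norm{w-w'}/\norm{w+w'}$, the
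tangent of half their angle. We write $d_i^s=d(W_i^s,A_i)$.
\end{Definition}

Note that $\norm{w-w'}\le2d(w,w')$. A matrix whose columns are within $\delta_0$ of those of $A$ is
$(1-\rho-2\delta_0)$-aligned, but an aligned column may have correlation as low as $\gamma$ with
$A_i$. The two stages of our analysis can be summarized as follows.

\begin{Theorem}[informal]
At a high threshold, the expected gradient of each neuron is close to what it would be
if that neuron were alone.
\end{Theorem}

\begin{Theorem}[informal]
In each model and at every noise level, there is a fixed bias for which \eqref{eq:update}
converges linearly from any aligned start to a small neighborhood of $A$.
\end{Theorem}

\section{Encoding Stage}\label{sec:enc}

We first explain why code consistency is unavailable. Suppose $S$ is a uniform $k$-subset and
A2--A3 hold. Comparing with $\cN(0,\sigma^2I)$ bounds the mutual information by
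$I(S;y)\le\E\norm{Ax^*}^2/(2\sigma^2)\le\Lambda^2k/(2\sigma^2)$. By Fano's inequality, any
estimator of $S$, even one that knows $A$, succeeds with probability at most
\[
\frac{\Lambda^2/(2\sigma^2)+(\log2)/k}{\log(m/k)} .
\]
We therefore describe the encoder by its average response. Put
\[
\beta=\frac b{\sigma^2},\qquad K=\frac b\sigma=\beta\sigma,\qquad
\psi(t)=\E[Z\one_{Z>b}]\quad\text{for }Z\sim\cN(t,\sigma^2).
\]
The next claim makes precise the sense in which $\psi(t)$ behaves like $\psi(0)e^{\beta t}$.

\begin{Claim}\label{cl:psi}
Let $b\ge2$ and $B=\beta+1$.
\begin{enumerate}[label=(\alph*)]
\item $\psi$ is positive, increasing and log-concave, and $\psi(0)=\sigma\varphi(K)$.
\item $(\log\psi)'(t)\ge\beta(1-1/b)\ge\beta/2$ for $t\le1$, and $(\log\psi)'(t)\le\beta+1/b\le B$ for $t\ge0$.
\item $\psi'(t)\le B\psi(t+1/B)$ for all $t$.
\item $\psi'''(0)=\beta^3\psi(0)$. If $K\ge1$, then $|\psi''''(t)|\le C\beta^4\psi(0)e^{\beta|t|}$ for all $t$.
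\end{enumerate}
\end{Claim}

\begin{Theorem}[Decoupling]\label{thm:dec}
Let $y=u+\eta$, where $\E\norm u^2<\infty$ and $\eta\sim\cN(0,\sigma^2I)$ is independent of $u$.
Fix $i$, and put $w=W_i$, $P=I-ww^T$ and $\Psi=\E\psi(\ip wu)$. Then
\begin{equation}\label{eq:grad}
-g_i=Rw+P\,\E[u\,\psi(\ip wu)]-\sum_{l\ne i}X_l,\qquad b\Psi\le R\le2b\Psi,
\end{equation}
where the vectors $X_l$ satisfy the following bounds.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Separated neurons: if $\norm{W_i-W_l}\ge\gamma$, for any $\gamma>0$, then
\[
\norm{X_l}\le11\,\sigma^{-1}\psi(0)\,e^{-\gamma^2K^2/8}M,\qquad
M=\max_j\E\bigl[(\norm u^2+b^2+n\sigma^2)e^{\beta\ip{W_j}u}\bigr].
\]
\item Arbitrary neurons: if $\norm u\le1$ and $b\ge2(1+\sigma^2)$, then
$\norm{X_l}\le10(1+\sigma^2)\Psi/b$.
\end{enumerate}
\end{Theorem}

Both statements are proved in Appendix~\ref{app:dec}. Part (i) holds because separated neurons
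seldom fire together. Part (ii) holds because, when one neuron fires, the output of every neuron is
typically small.

\section{Learning Stage}

Our main result is the following counterpart of \cite[Theorem 4]{nwh}.

\begin{Theorem}[Descent property]\label{thm:descent}
Suppose that $\rho\le\rho_0$ and $W^0$ is $\gamma$-aligned. Let $\eps\in(0,1]$ and
$\ell=\log(nm/\eps)$, and assume one of the following.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Mixture of Gaussians: $\eps$ is arbitrary and $\beta=C_1\ell$.
\item Sparse coding: $k\le cm$, $\beta=\log(m/k)/(1-\gamma/2)$ and $\eps\ge C\beta e^{\beta\rho}k/m$.
\item Non-negative sparse coding: $\gamma>1/(1+a)$, $k\le cm^{1/2-a}$, $\beta$ is as in (ii), and
$\eps\ge Ce^{\beta\rho}k/\sqrt m$.
\end{enumerate}
Let $\sigma\ge C_2\sqrt\ell/\beta$ be arbitrary. Take $b=\beta\sigma^2$, any
$\zeta\ge e^{\beta^2\sigma^2}$, and $N\ge e^{2\beta^2\sigma^2}T/\delta$. Then with probability at least
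$1-\delta$, the iterates $W^1,\dots,W^T$ are $\gamma$-aligned and
\begin{equation}\label{eq:descent}
d_i^{s+1}\le\max\{(1-\tau)\,d_i^s,\ \eps\}\qquad\text{for all $i$ and all $s<T$.}
\end{equation}
In (i), $\tau=c/b$. In (ii) and (iii), $\tau=cp/b$, which improves to $c/b$ whenever
$\ip{W_i^s}{A_i}\ge1-\gamma/4$.
\end{Theorem}

Since $d_i^0\le1$, every column is within $2\eps$ of the truth after
$\lceil\tau^{-1}\log(1/\eps)\rceil$ steps. The factor $e^{\beta\rho}$ is bounded if
$\rho=O(1/\log(m/k))$. Taking $\sigma=\max\{\sigma_\eta,C_2\sqrt\ell/\beta\}$ covers every
$\sigma_\eta\ge0$. The batch size is then polynomial as long as $\sigma_\eta=O(\sqrt\ell/\beta)$.
This always includes $\sigma_\eta=O(1/\sqrt\ell)$, and at linear sparsity it includes
$\sigma_\eta=O(\sqrt{\log n})$.

\paragraph{Polynomial cost at every noise level}
The next result replaces A1 and A2 by a condition on fourth cumulants. Let
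$\bar x=x^*-\E x^*$ and
$\cK(t)=\E[\bar x\ip t{\bar x}^3]-3\,\E[\ip t{\bar x}^2]\,\E[\bar x\ip t{\bar x}]$.
\begin{enumerate}
\item[A4.] $\E\exp(\ip v{\bar x}^2/\Lambda^2)\le2$ for all unit $v$, and there are
$D_j\in[\theta p,p/\theta]$ and $\chi\ge0$ such that
$\norm{\cK(t)-(D_jt_j^3)_{j\le m}}\le\chi p\norm t^3$ for all $t\in\R^m$.
\end{enumerate}
Appendix~\ref{app:poly} verifies A4 in the following cases. For the sparse coding model of
\cite{nwh}, with sub-Gaussian coefficients and inclusion probabilities at most $1/4$, it holds with
$\chi=O(k/m)$. If the support is moreover a uniform $k$-subset, then $\chi\le3/m$. For non-negative codes
with independent coordinates, A1--A2 and $k\le cm$, it holds with $\chi=0$.

\begin{Theorem}[Polynomial cost]\label{thm:poly}
Assume A3 and A4. Let $C(\rho^2+\chi)\le\eps\le c$ with $\eps>0$, and let $d_i^0\le c$ for all $i$.
Let $\sigma\ge\max\{\sigma_\eta,C(n/\eps)^2\}$ and $q=1+\Lambda^4$, and let $\widehat\Sigma$ be symmetric with
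$\norm{\widehat\Sigma-\Cov(y)}\le\sigma^{-3}$. Form each training sample from two independent samples
$y',y''$ of \eqref{eq:model} and independent noise as
\[
(y'-y'')/\sqrt2+\cN\bigl(0,(\sigma^2+q)I-\widehat\Sigma\bigr).
\]
Take $b=7\sigma\sqrt{\log\sigma}$, $\zeta\ge\sigma^{27}$ and $N\ge\sigma^{61}T/\delta$. Then
\eqref{eq:descent} holds with $\tau=\sigma^{-5}$, with probability at least $1-\delta$.
\end{Theorem}

By Chebyshev's inequality, the empirical covariance of $\sigma^{O(1)}/\delta$ separate samples is a
valid $\widehat\Sigma$ with probability $1-\delta$. We have not optimized the exponents.

\paragraph{Random initialization}
For mixtures, let $\gap_j^+(v)=\ip v{A_j}-\max_{l\ne j}\ip v{A_l}$ and
$\gamma_A=\min\{1,\min_j\gap_j^+(A_j)\}$. Let $\omega$ be the least uniform measure of a cell
$\{\gap_j^+>0\}$ of the unit sphere. If the means are distinct, then $\gamma_A$ and $\omega$ are positive.

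\begin{Theorem}[Global convergence]\label{thm:global}
Consider a mixture with distinct unit means, weights at least $p_{\min}>0$ and any $\sigma>0$.
Let the width $h$ be arbitrary. Suppose that $\gap^+_{\pi(i)}(W_i^0)\ge\gamma$ for all $i$, where
$\pi:[h]\to[m]$ and $0<\gamma\le\gamma_A/2$. Put
\[
b_*=\frac{160(1+\sigma^2)}\gamma\Bigl(h+\log\frac1{\gamma p_{\min}}\Bigr),\qquad
d_i^s=d(W_i^s,A_{\pi(i)}).
\]
Run \eqref{eq:update} with the expected gradients $g_i^s$, thresholds $b_s\ge b_*$, and steps
$\zeta_s\ge1/\psi(-1)$, where $\psi$ is computed with $b_s$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item We have $d_i^{s+1}\le\max\{(1-\frac1{8b_s})d_i^s,\ b_*/b_s\}$. If $b_s=b_*+s/8$, then
$d_i^s\le\sqrt{2/\gamma}\;b_*/b_s\to0$.
\item Let the initial columns be independent and uniform on the sphere, let $\delta\in(0,1)$, and let
$h\ge\omega^{-1}\log(2m/\delta)$. With probability at least $1-\delta$, the hypothesis holds with
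$\gamma=\delta\gamma_A/(hm^2\sqrt n)$ and with $\pi$ onto. If $\rho\le1/(2\log m)$, then
$\omega^{-1}=O(m\sqrt{\log m})$.
\end{enumerate}
\end{Theorem}

\paragraph{Proof of the descent property}
All three theorems rest on the following geometric fact, proved in Appendix~\ref{app:aux}.

\begin{Lemma}\label{lm:step}
Let $\gamma,\eps\in(0,1]$, let $w$ be a unit vector with $1+\ip w{A_i}\ge\gamma$, and put $d=d(w,A_i)$.
Suppose that
\[
-\hat g=\lambda w+\mu(A_i+\Delta),\qquad\lambda\ge0,\quad\mu>0,\quad
\norm\Delta\le\tfrac\gamma8\min\{1,\max\{d,\eps\}\}.
\]
Let $w'=\nor(w-\zeta\hat g)$ and $\alpha=\mu/(\zeta^{-1}+\lambda+\mu)$. Then
$d(w',A_i)\le\max\{(1-\alpha/2)d,\eps\}$. If also $\gap_i(w)\ge\gamma$ and
$3\norm\Delta\le\gap_i(A_i)-\gamma$, then $\gap_i(w')\ge\gamma$. The same holds with $\gap_i^+$ in place of $\gap_i$.
\end{Lemma}

To apply it, we locate the reweighted mean in \eqref{eq:grad}. Put
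$\gamma'=\min\{\gamma/8,(1-\rho_0-\gamma)/3\}$.

\begin{Lemma}\label{lm:signal}
Assume $\rho\le\rho_0$ and one of (i)--(iii) of Theorem~\ref{thm:descent}, and let $b=\beta\sigma^2\ge8/\gamma$.
Let $u=Ax^*$, let $w$ be a unit vector with $\gap_i(w)\ge\gamma$, and put $t=A^Tw$, $d=d(w,A_i)$ and
$\Psi=\E\psi(\ip wu)$. Then $\E e^{\beta\ip wu}\le2e^\beta$, and
\[
\E[u\,\psi(\ip wu)]=\mu A_i+\cE,\qquad \frac{c\,\psi(0)}m\le\mu\le\Psi,\qquad
\norm\cE\le\frac{\gamma'}3\,\mu\min\{1,\max\{d,\eps\}\}.
\]
Moreover $\mu\ge c\Psi$ in case (i) or if $t_i\ge1-\gamma/4$, and $\mu\ge cp\Psi$ otherwise.
\end{Lemma}

We prove the mixture case here and the sparse cases in Appendix~\ref{app:sparse}.

\begin{proof}[Proof of Lemma~\ref{lm:signal}, case (i)]
The first bound follows from $\norm u=1$. Take $\mu=\Psi=\sum_jp_j\psi(t_j)$, which is at least
$p_i\psi(t_i)\ge\theta\psi(0)/m$. Then $\cE=\sum_{j\ne i}p_j\psi(t_j)(A_j-A_i)$. Since
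$t_j\le t_i-\gamma$ and $t_i\le1$, Claim~\ref{cl:psi}(b) gives $\psi(t_j)\le e^{-\beta\gamma/2}\psi(t_i)$. Hence
\begin{equation}\label{eq:mix}
\norm\cE\le2e^{-\beta\gamma/2}\,\Psi/p_i .
\end{equation}
This is at most $\gamma'\eps\mu/3$ when $C_1$ is large enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:descent}]
Fix $C_1\ge2$ and the constants of Lemma~\ref{lm:signal}, and choose $C_2$ last. In every case
$1\le\beta\le C_1\ell$ and $K\ge C_2\sqrt\ell$. Thus $1/\beta\le\sigma\le K$ and
$C_2^2/C_1\le b\le K^2$, and in particular $b\ge8/\gamma$. Each of $m$, $n$ and $1/\eps$ is at most $e^\ell$.
So any fixed polynomial in $m,n,1/\eps,e^\beta,K$ is at most $e^{\gamma^2K^2/8}$ once $C_2$ is large.

Suppose that $W=W^s$ is $\gamma$-aligned. For $l\ne i$ we have $\ip{W_i-W_l}{A_i-A_l}\ge2\gamma$, and so
$\norm{W_i-W_l}\ge\gamma$. Since $\norm u^2\le\Lambda^2m$, Lemma~\ref{lm:signal} gives
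$M\le Ce^\beta(m+K^4+nK^2)$. Apply the lemma to $w=W_i$. By Theorem~\ref{thm:dec}(i) and
$\mu\ge c\psi(0)/m$,
\[
\sum_{l\ne i}\norm{X_l}\le\gamma'\eps\mu/3 .
\]

Next, $x_l\le\norm y$ for all $l$, so $\norm{\nabla_iL}\le4m\norm y^2$. Given $W^s$, Chebyshev's inequality
and a union bound yield, for every $\vartheta>0$,
\begin{equation}\label{eq:cheb}
\Prob\bigl[\max_i\norm{\hat g_i-g_i}>\vartheta\bigr]\le\frac{16m^3\,\E\norm y^4}{N\vartheta^2}.
\end{equation}
Take $\vartheta=\gamma'\eps c\psi(0)/(3m)\le\gamma'\eps\mu/3$. We have $\E\norm y^4\le C(m^2+n^2K^4)$ and
$\psi(0)^{-2}\le2\pi\beta^2e^{K^2}$. Hence the right side is at most $e^{2K^2}/N\le\delta/T$.

Outside this event, \eqref{eq:grad} reads $-\hat g_i=\lambda w+\mu(A_i+\Delta)$, where
\begin{equation}\label{eq:split}
\lambda=R-\mu t_i,\qquad \mu\Delta=P\cE-\sum_{l\ne i}X_l-(\hat g_i-g_i).
\end{equation}
Here $0\le\lambda\le2b\Psi$ and $\norm\Delta\le\gamma'\min\{1,\max\{d,\eps\}\}$. Also
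$\gap_i(A_i)\ge1-\rho_0$, so both parts of Lemma~\ref{lm:step} apply. Finally
$\zeta^{-1}\le e^{-K^2}\le\psi(0)/m\le C\Psi$, which gives $\alpha\ge c\mu/(b\Psi)$. The bounds on
$\mu/\Psi$ give the stated rates. Induction and a union bound over $s<T$ finish the proof.
\end{proof}

\paragraph{Conclusions}
Gradient descent on a weight-sharing autoencoder can recover the model without recovering the
codes. The price of our approach is that most samples activate no neuron, so the batches are large.
We leave open near-optimal sample bounds in this regime, random initialization for the sparse models
at high noise, and the removal of the $\rho^2$ term from Theorem~\ref{thm:poly}.

\appendix

\section{Proof of Theorem~\ref{thm:dec}}\label{app:dec}

\begin{proof}[Proof of Claim~\ref{cl:psi}]
The function $\psi$ is the convolution of $z\one_{z>b}$ with a Gaussian density. Both are log-concave,
and convolution preserves log-concavity. With $v=K-t/\sigma$, direct computation gives
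\begin{gather*}
\psi(t)=t\bar\Phi(v)+\sigma\varphi(v),\qquad
\psi'(t)=\bar\Phi(v)+K\varphi(v),\qquad
\psi''(t)=\sigma^{-1}(1+Kv)\varphi(v),\\
\psi'''(t)=\sigma^{-2}\bigl(v+K(v^2-1)\bigr)\varphi(v),\qquad
\psi''''(t)=\sigma^{-3}\bigl(v^2-1+K(v^3-3v)\bigr)\varphi(v).
\end{gather*}
This proves (a). Differentiating the density of $Z$ gives
$\psi'(t)=\sigma^{-2}\E[Z(Z-t)\one_{Z>b}]\ge\sigma^{-2}(b-t)\psi(t)$, which is the lower bound in (b).
The upper bound at $t=0$ follows from $\bar\Phi(K)\le\varphi(K)/K$, and log-concavity extends it to $t\ge0$.

For $t\ge0$, (c) follows from (b). For $t<0$, the function $\psi$ is convex on
$[t,t+1/B]\subset(-\infty,b]$, so $\psi'(t)\le B(\psi(t+1/B)-\psi(t))$.
For (d), put $v=K$ in $\psi'''$. To bound $\psi''''$, use $|v|\le K(1+|t|/\sigma)$ and
$\varphi(v)=\varphi(K)e^{\beta t-t^2/(2\sigma^2)}$, together with the boundedness of $(1+|s|)^3e^{-s^2/2}$.
\end{proof}

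\begin{proof}[Proof of Theorem~\ref{thm:dec}]
Let $z=\ip wy$ and $c_l=\ip w{W_l}$. On the event $z>b$ we have $x_i=z-b$, and
\[
-\nabla_iL=zy-x_i^2w-\sum_{l\ne i}x_l(x_iW_l+c_ly)
=b(2z-b)w+zPy-\sum_{l\ne i}x_l(x_iW_l+c_ly).
\]
The vector $P\eta$ is centered and independent of $(u,z)$. Taking expectations gives \eqref{eq:grad} with
\[
R=b\,\E[(2z-b)\one_{z>b}],\qquad X_l=\E[\one_{z>b}\,x_l(x_iW_l+c_ly)].
\]
The bounds on $R$ follow from $\Psi=\E[z\one_{z>b}]$.

\emph{Part (i).} Let $v=(W_i+W_l)/2$, so that $\norm v^2\le1-\gamma^2/4$. If both neurons fire, then
$\ip vy>b$. Hence $\norm{X_l}\le2\,\E[\norm y^2e^{\beta(\ip vy-b)}]$. Completing the square gives
\[
\E_\eta\bigl[\norm{u+\eta}^2e^{\beta\ip v\eta}\bigr]
=e^{K^2\norm v^2/2}\bigl(\norm{u+bv}^2+n\sigma^2\bigr).
\]
Since $\beta b=K^2$ and $e^{\beta\ip vu}\le\frac12(e^{\beta\ip{W_i}u}+e^{\beta\ip{W_l}u})$, we obtain
$\norm{X_l}\le4e^{-K^2/2-\gamma^2K^2/8}M$. Now substitute $e^{-K^2/2}=\sqrt{2\pi}\,\psi(0)/\sigma$.

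\emph{Part (ii).} Let $\nu=(1+\sigma^2)/b\le1/2$ and $Q=\Prob[z>b]\le\Psi/b$. Write
$W_l=c_lw+s_lv$, where $v\perp w$ is a unit vector. Then $1-c_l\ge s_l^2/2$. On $z>b$,
\[
\ip{W_l}y-b=c_lx_i-(1-c_l)b+s_l\ip vy\le x_i-\frac{bs_l^2}2+s_l\ip vy\le x_i+\frac{\ip vy^2}{2b}.
\]
The right side is non-negative, so it also bounds $x_l$.

Condition on $u$ and on $z>b$. The hazard rate of $z$ beyond $b$ is at least
$(b-1)/\sigma^2\ge1/(2\nu)$. Thus $x_i$ is stochastically dominated by an exponential variable of mean $2\nu$.
The variable $\ip vy$ is conditionally independent of $z$ and has second moment at most $1+\sigma^2$. Therefore
\[
\E[\one_{z>b}\,x_l]\le\tfrac52\nu Q,\qquad\E[\one_{z>b}\,x_lx_i]\le9\nu^2Q .
\]
Gaussian integration by parts in $P\eta$ gives
$\E[\one_{z>b}\,x_lP\eta]=\sigma^2\Prob[z>b,\,x_l>0]\,PW_l$. Substituting $y=(b+x_i)w+Pu+P\eta$ in $X_l$,
we conclude that
\[
\norm{X_l}\le\bigl(18\nu^2+\tfrac52\nu(b+1)+\sigma^2\bigr)Q\le10(1+\sigma^2)Q.\qedhere
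\]
\end{proof}

\section{Proof of Lemma~\ref{lm:signal}: Cases (ii) and (iii)}\label{app:sparse}

We treat the two cases together, using $0\le\E\xi_j\le\kappa$. Let $B=\beta+1$ and
$r=\max_{j\ne i}|t_j|$. Then $r\le t_i-\gamma\le1-\gamma$, $\norm t\le\Lambda$ and $\sum_j|t_j|\le\Lambda\sqrt m$.
The choice of $\beta$ gives
\begin{equation}\label{eq:p}
p=e^{-(1-\gamma/2)\beta},\qquad p\le pe^{\beta r}\le e^{-\gamma\beta/2}.
\end{equation}
By decreasing the constant in the bound on $k$, we can make $\beta$ as large as we wish, and
\begin{equation}\label{eq:small}
\beta(\beta+\kappa\sqrt m)\,e^{-\gamma\beta/2}
\end{equation}
as small as we wish. In case (iii) this holds because $\sqrt m\le p^{-1/(1+2a)}$ and
$e^{-\gamma\beta/2}=p^{\gamma/(2-\gamma)}$, while $\gamma/(2-\gamma)>1/(1+2a)$. The constants in the estimates
below do not depend on this choice.

Put $\mu_j=\E[x_j^*\psi(\ip t{x^*})]$, $\mu=\mu_i$ and $\cE=\sum_{j\ne i}\mu_jA_j$. Clearly $\mu\le\Psi$.
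Let $H=\E\psi(t_i(\xi_i)_+)\ge\psi(0)$.

\subsection{Exponential moments}

For $l\ne i$ and $0\le\beta_0\le B$, Taylor's theorem gives
\[
\E e^{\beta_0t_l\xi_l}\le1+f_l,\qquad f_l=\kappa B|t_l|+B^2t_l^2e^{Br}.
\]
By \eqref{eq:p} and \eqref{eq:small}, $p\sum_{l\ne i}f_l\le\log2$. Expanding the product and using A1, we get
for every $J\subseteq[m]$
\begin{equation}\label{eq:spread}
\E\Bigl[\one_{J\subseteq S}\prod_{l\in S\setminus(J\cup\{i\})}(1+f_l)\Bigr]
\le p^{|J|}\prod_{l\ne i}(1+pf_l)\le2p^{|J|}.
\end{equation}
The case $J=\emptyset$ shows that $\E e^{\beta\ip wu}\le2e^\beta$.

Let $z_0=(t_ix_i^*)_+$ and $\beta_0=(\log\psi)'(z_0)\in[0,B]$. Both are functions of $(S,\xi_i)$.
By monotonicity and log-concavity, for every real $V$,
\begin{equation}\label{eq:tangent}
\psi(t_ix_i^*+V)\le\psi(z_0)e^{\beta_0V},\qquad
\psi(z_0)\le\psi(0)+\one_{i\in S}\,\psi(t_i(\xi_i)_+).
\end{equation}
Take $V=\sum_{l\ne i}t_lx_l^*$, condition on $(S,\xi_i)$, and apply \eqref{eq:spread} with $J=\emptyset$
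and $J=\{i\}$. This gives
\begin{equation}\label{eq:Psi}
\Psi\le2(\psi(0)+pH).
\end{equation}

\subsection{The other columns}

Fix $j\ne i$. Let $V_j=\sum_{l\ne i,j}t_lx_l^*$ and $U=t_ix_i^*+V_j$. By the mean value theorem,
Claim~\ref{cl:psi}(c) and \eqref{eq:tangent},
\[
\bigl|\E_{\xi_j}[\xi_j\psi(U+t_j\xi_j)]\bigr|
\le\kappa\psi(U)+B|t_j|\,\psi(U+r+1/B)
\le(\kappa+B|t_j|)\,e^{Br+1}\psi(z_0)e^{\beta_0V_j}.
\]
Multiply by $\one_{j\in S}$, condition on $(S,\xi_i)$, and apply \eqref{eq:spread} with $J=\{j\}$ and $J=\{i,j\}$.
We get $|\mu_j|\le C(\kappa+\beta|t_j|)e^{\beta r}p(\psi(0)+pH)$. By A3,
\begin{equation}\label{eq:E}
\norm\cE\le C(\beta+\kappa\sqrt m)\,e^{\beta r}\,p\,(\psi(0)+pH).
\end{equation}

\subsection{The preferred column}

Again let $V=\sum_{l\ne i}t_lx_l^*$. By A1,
$\E[\one_{i\in S}V^2]\le\Lambda^2(p^2+\kappa^2mp^3)$. By \eqref{eq:p} and \eqref{eq:small}, this is at most
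$\theta p/(2B^2)$. So the event $G=\{i\in S,\ |V|\le1/B\}$ has probability at least $\theta p/2$.
The pair $(S,V)$ is independent of $\xi_i$, and $\E\xi_i\ge0$. Hence
\[
\mu\ge\E\bigl[\one_{i\in S}\,\xi_i\bigl(\psi(t_i\xi_i+V)-\psi(V)\bigr)\bigr],
\]
and the integrand is non-negative because $\psi$ is increasing and $t_i>0$.

On $G\cap\{\xi_i\ge1-\gamma/8\}$ we have $z_0=t_i\xi_i\in[\gamma/2,1]$. For large $\beta$ we have $1/B\le\gamma/2$,
and Claim~\ref{cl:psi}(b) gives
\[
\psi(z_0+V)\ge\frac{\psi(z_0)}e,\qquad
\psi(V)\le e\,\psi(0)\le e^{1-\beta\gamma/4}\psi(z_0)\le\frac{\psi(z_0)}{2e}.
\]
Two non-decreasing functions of $\xi_i$ have non-negative covariance. Therefore
\begin{equation}\label{eq:mu}
\mu\ge\frac{\theta p}{8e}\,\E\bigl[\psi(t_i(\xi_i)_+)\one_{\xi_i\ge1-\gamma/8}\bigr]\ge\frac{\theta^2}{8e}\,pH .
\end{equation}
Since $b\ge8/\gamma$, Claim~\ref{cl:psi}(b) also gives
\begin{equation}\label{eq:H}
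H\ge\theta\,\psi\bigl((1-\gamma/8)t_i\bigr)\ge\theta\,\psi(0)e^{\beta(1-\gamma/8)^2t_i}
\ge\theta\,\psi(0)e^{\beta(t_i-\gamma/4)}.
\end{equation}

\subsection{Combining the estimates}

From \eqref{eq:mu} and $H\ge\psi(0)$ we get $\mu\ge c\psi(0)/m$. With \eqref{eq:Psi} we get
$\mu/\Psi\ge c\min\{1,pH/\psi(0)\}\ge cp$. If $t_i\ge1-\gamma/4$, then $pH\ge\theta\psi(0)$ by \eqref{eq:p}
and \eqref{eq:H}, and so $\mu\ge c\Psi$.

By \eqref{eq:E}--\eqref{eq:H},
\[
\norm\cE/\mu\le C'(\beta+\kappa\sqrt m)\,e^{\beta r}\bigl(p+e^{-\beta(t_i-\gamma/4)}\bigr).
\]
By \eqref{eq:p} and $t_i-r\ge\gamma$, this is at most $2C'(\beta+\kappa\sqrt m)e^{-\gamma\beta/2}$.
By \eqref{eq:small}, it is thus at most $\gamma'/(6\beta)$. This proves the required bound when $d\ge1/(2\beta)$.

If $d<1/(2\beta)$, then $\norm{w-A_i}\le1/\beta$. So $r\le\rho+1/\beta$ and $t_i\ge1-\gamma/4$, and
\[
\norm\cE/\mu\le2eC'(\beta+\kappa\sqrt m)\,e^{\beta\rho}p\le\gamma'\eps/3 .
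\]
The last step is the hypothesis on $\eps$; in case (iii) we also use $\beta\le2\log m\le2\sqrt m$. \qed

\section{Proof of Theorem~\ref{thm:poly}}\label{app:poly}

In this section $c'$, $C'$ and the constants in $O(\cdot)$ do not depend on the constants $c,C$ of the theorem.

\subsection{The descent}

Let $\Gamma=\Cov(Ax^*)$ and $F=\Cov(y)-\widehat\Sigma$. By A3 and A4, $\norm\Gamma\le\Lambda^4$, so
$qI-\Gamma+F\succeq0$. The added noise has covariance $(\sigma^2-\sigma_\eta^2)I+(qI-\Gamma+F)$ and is
therefore well defined. A training sample has the law of $u+\cN(0,\sigma^2I)$, where
\[
u=A(x'-x'')/\sqrt2+\cN(0,qI-\Gamma+F),
\]
$x',x''$ are copies of $x^*$, and all terms are independent. The vector $u$ is symmetric, its covariance is
$qI+F$, and its one-dimensional marginals are sub-Gaussian with norm $O(1)$.

Here $K=7\sqrt{\log\sigma}$, so $\psi(0)=\sigma^{-23.5}/\sqrt{2\pi}$ and
$\sigma^{-1}\le\beta\le7\sigma^{-1/2}\le1$. Claim~\ref{cl:psi}(b) gives $(\log\psi)'(0)\le2\beta$, since $1/b=\beta/K^2$.

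Suppose inductively that $d_j^s\le c$ for all $j$. Put $w=W_i^s$, $t=A^Tw$ and $d=d_i^s$. Expand $\psi$ to third
order using Claim~\ref{cl:psi}(d). The terms of order zero and two vanish by symmetry. The remainder is bounded
by pairing it with an arbitrary unit vector and using the sub-Gaussian marginals. Thus, in Euclidean norm,
\[
\E[u\,\psi(\ip wu)]=\psi'(0)(qI+F)w+\tfrac16\beta^3\psi(0)\,\E[u\ip wu^3]+O(\beta^4\psi(0)).
\]
Fourth cumulants add over independent summands and vanish for Gaussians, so
\[
\E[u\ip wu^3]=\tfrac12A\cK(t)+3(q+w^TFw)(qI+F)w .
\]
Now $Pw=0$, $\psi'(0)\le2\beta\psi(0)$ and $\norm F\le\beta^3$. Hence
\[
P\,\E[u\,\psi(\ip wu)]=\tfrac1{12}\beta^3\psi(0)\,P\bigl(A\cK(t)+O(\beta)\bigr).
\]
We have $t_i\ge1/2$, and $|t_j|\le\rho+2d$ for $j\ne i$. So A3 and A4 give
$A\cK(t)=D_it_i^3A_i+O(p(\rho^2+d^2+\chi))$. With $\mu=\beta^3\psi(0)D_it_i^3/12$, we obtain
\[
P\,\E[u\,\psi(\ip wu)]=P(\mu A_i+\cE),\qquad
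\norm\cE/\mu\le C'(\rho^2+\chi+d^2+\beta/p)\le\tfrac1{16}\max\{d,\eps\}.
\]
The last inequality holds for small $c$ and large $C$, because
$\beta/p\le7m\sigma^{-1/2}\le7\Lambda^2\eps/\sqrt C$.

It remains to bound the interaction and sampling errors. For large $C$,
\[
\eps\mu\ge c'\eps\,\sigma^{-26.5}/m\ge100\,\sigma^{-27}.
\]
Distinct neurons are at distance at least $\sqrt{2-2\rho}-4c\ge1$. By Cauchy--Schwarz,
$M=O(n+b^2+n\sigma^2)=O(\sigma^{2.5})$. Theorem~\ref{thm:dec}(i) then gives
\[
\sum_{l\ne i}\norm{X_l}=O\bigl(m\,\sigma^{-1-23.5-49/8+2.5}\bigr)\le\sigma^{-27}.
\]
The norm of a training sample has fourth moment $O(n^2\sigma^4)$. So \eqref{eq:cheb} with
$\vartheta=\sigma^{-27}$ gives failure probability $O(n^5\sigma^{58}/N)\le\delta/T$. Outside this event, the vector
$\Delta$ in \eqref{eq:split} satisfies $\norm\Delta\le\max\{d,\eps\}/8$.

By symmetry $\Psi\ge\psi(0)/2$, and by log-concavity $\Psi\le\psi(0)\E e^{2\beta|\ip wu|}=O(\psi(0))$.
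Since $\mu=O(\psi(0))$ and $b$ is large, $0\le\lambda\le C'b\psi(0)$. Also $\zeta^{-1}\le\mu$. Therefore
\[
\alpha\ge c'\beta^3p/b=c'K^2p\,\sigma^{-4}\ge2\sigma^{-5}.
\]
The first part of Lemma~\ref{lm:step}, with $\gamma=1$, gives \eqref{eq:descent}. As $\eps\le c$, the induction
continues. \qed

\subsection{Verifying A4}

In the sparse coding model of \cite{nwh}, the $\xi_j$ are independent, centered and sub-Gaussian, with unit variance.
Also $p_j=\Prob[j\in S]=\Theta(p)$ and $p_{jl}=\Prob[j,l\in S]=O(p^2)$. Conditioning on $S$ gives the
sub-Gaussian bound for a suitable $\Lambda$. Expanding the moments gives
\[
\cK(t)_j=p_j(\E\xi_j^4-3p_j)\,t_j^3+3t_j\sum_{l\ne j}(p_{jl}-p_jp_l)\,t_l^2 .
\]
If $p_j\le1/4$, the first coefficient is $\Theta(p)$. We may take
$\chi=3\max_{j\ne l}|p_{jl}-p_jp_l|/p=O(p)$. For uniform $k$-subsets this equals
$3(m-k)/(m(m-1))\le3/m$.

If the coordinates of $x^*$ are independent and bounded, the sub-Gaussian bound holds and
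$\cK(t)_j=D_jt_j^3$, where $D_j$ is the fourth cumulant of $x_j^*$. Under A1 and A2,
$D_j=p_j\E\xi_j^4+O(p^2)$, which is $\Theta(p)$ when $p$ is small.

\section{Proof of Theorem~\ref{thm:global}}

\emph{Part (i).} Fix a step and a neuron $i$. Write $b=b_s$, $\eps=b_*/b$, $w=W_i^s$, $t=A^Tw$ and $j=\pi(i)$.
Suppose inductively that $\gap_j^+(w)\ge\gamma$, which implies $1+t_j\ge\gamma$. The proof of
\eqref{eq:mix} used only this one-sided gap. Together with Theorem~\ref{thm:dec}(ii), it gives
$-g_i=(R-\Psi t_j)w+\Psi(A_j+\Delta)$, where
\[
\norm\Delta\le\frac{2e^{-\beta\gamma/2}}{p_{\min}}+\frac{10h(1+\sigma^2)}b
\le\frac{\gamma\eps}{16}+\frac{\gamma\eps}{16}.
\]
For the first term we used
$\beta\gamma/2\ge80/\eps+\log\frac1{\gamma p_{\min}}\ge\log\frac{32}{\gamma\eps p_{\min}}$.

We have $0\le R-\Psi t_j\le(2b+1)\Psi$ and $\zeta_s^{-1}\le\psi(-1)\le\Psi$. Thus
$\alpha\ge1/(2b+3)\ge1/(4b)$. Also $3\norm\Delta\le\gamma\le\gamma_A-\gamma$. Lemma~\ref{lm:step} gives the
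recursion and preserves the gap.

Now let $b_s=b_*+s/8$. The claimed bound holds at $s=0$, since
$d_i^0=\sqrt{(1-t_j)/(1+t_j)}\le\sqrt{2/\gamma}$. It propagates because
$(1-\frac1{8b_s})/b_s\le1/b_{s+1}$ and $b_{s+1}/b_s\le2\le\sqrt{2/\gamma}$.

\emph{Part (ii).} For $w$ uniform on the sphere and a unit vector $v$, we have
$\Prob[|\ip wv|\le\vartheta]\le\vartheta\sqrt n$. Moreover $\norm{A_j-A_l}\ge\ip{A_j}{A_j-A_l}\ge\gamma_A$.
A union bound over neurons and pairs shows that all the numbers $|\ip{W_i^0}{A_j-A_l}|$ with $j\ne l$ are at least
$\gamma$, except with probability $\delta/2$. The hypothesis then holds with
$\pi(i)=\arg\max_j\ip{W_i^0}{A_j}$. The probability that $\pi$ misses some index is at most
$me^{-\omega h}\le\delta/2$.

To bound $\omega$, write a standard Gaussian vector as $ZA_j+Z^\perp$ with $Z^\perp\perp A_j$.
With probability at least $1/2$, and independently of $Z$, we have $\ip{Z^\perp}{A_l}<\sqrt{2\log m}$ for all $l$.
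If also $Z\ge\sqrt{2\log m}/(1-\rho)$, then the vector has positive $\gap_j^+$. Hence
\[
\omega\ge\tfrac12\,\bar\Phi\bigl(\sqrt{2\log m}/(1-\rho)\bigr),
\]
which is $\Omega(1/(m\sqrt{\log m}))$ when $\rho\le1/(2\log m)$. \qed

\section{Auxiliary Lemma}\label{app:aux}

\begin{proof}[Proof of Lemma~\ref{lm:step}]
The vector $w-\zeta\hat g$ is a positive multiple of $v=(1-\alpha)w+\alpha(A_i+\Delta)$. Put $t_i=\ip w{A_i}$. Then
\[
\norm v+\ip v{A_i}\ge\ip v{w+A_i}\ge1+t_i-2\alpha\norm\Delta\ge(1+t_i)(1-\alpha/4)>0 .
\]
In particular $v\ne0$. Since $\norm{w-t_iA_i}=(1+t_i)d$, we also have
\[
\norm{v-\ip v{A_i}A_i}\le(1+t_i)\Bigl((1-\alpha)d+\frac\alpha8\max\{d,\eps\}\Bigr).
\]
By the half-angle formula,
\[
d(w',A_i)=\frac{\norm{v-\ip v{A_i}A_i}}{\norm v+\ip v{A_i}}
\le\Bigl(1-\frac{3\alpha}4\Bigr)d+\frac\alpha6\max\{d,\eps\}.
\]
This is at most $(1-\alpha/2)d$ if $d\ge\eps$, and at most $\eps$ otherwise.

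Both $\gap_i$ and $\gap_i^+$ are superadditive and positively homogeneous, and their value at $\Delta$ is at least
$-2\norm\Delta$. Under the additional hypotheses, either of them therefore satisfies
\[
\gap_i(v)\ge(1-\alpha)\gamma+\alpha\bigl(\gap_i(A_i)-2\norm\Delta\bigr)
\ge\gamma+\alpha\norm\Delta\ge\gamma\norm v.\qedhere
\]
\end{proof}

\end{document}
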